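# Sharp constraint qualifications for the improvement function reformulation of minimal point graphs

Claude

*Autonomous unpublished manuscript*

**Abstract**

The improvement function reformulation of Schwarze and Stein encloses the graph of the minimal point mapping of a nonconvex parametric problem in a closed set. We determine when this set consists only of limits of ε-minimal points, and when only of limits of minimal points. For continuous data on compact sets, one condition on the constraints is necessary and sufficient for the first property to hold for all objective functions, and for the second to hold for a dense set of them.

For $C^1$ data we give a linearized sufficient condition for each property. These conditions admit boundary parameters, any number of degenerate points, and failure of the unfolded MFCQ. If the host set is a full-dimensional polytope and there are finitely many relevant degenerate points, no weaker first-order conditions exist. We also characterize the constraints of generalized Nash equilibrium problems for which the reformulation equals the limit of the ε-equilibrium sets for all continuous objective functions.

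**Key words:** Parametric optimization; improvement function; minimal point mapping; weakest constraint qualification; generalized Nash equilibrium problem.

## 1 Introduction

We study the family of problems
$$P(t):\qquad \min_x f(x,t)\quad\text{s.t.}\quad x\in\Omega(t):=\{x\in X\mid \omega(x,t)\le0\},\qquad t\in T,$$
where $X\subseteq\mathbb R^n$ and $T\subseteq\mathbb R^r$ are nonempty and compact, and $f,\omega$ are continuous on $X\times T$. We write $v(t)$ for the minimal value, $S(t)$ for the set of minimal points, and $G$ and $\mathcal S$ for the graphs of $\Omega$ and $S$. The graphs of ε-minimal points and their limit are
$$\mathcal S_\varepsilon:=\{(s,t)\in G\mid f(s,t)\le v(t)+\varepsilon\},\qquad \mathcal L:=\liminf_{\varepsilon\searrow0}\mathcal S_\varepsilon=\bigcap_{\varepsilon>0}\operatorname{cl}\mathcal S_\varepsilon .$$

The set $\mathcal S$ enters bilevel, semi-infinite and equilibrium models. Building on [10], Schwarze and Stein [9] replace it by
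$$\mathcal R:=\{(s,t)\in G\mid s\in R(s,t)\},\qquad R(s,t):=\operatorname*{argmin}_{x\in X}\ \max\{\omega(x,t),\,f(x,t)-f(s,t)\},$$
which can be enclosed by branch-and-bound [6]. This closed superset of $\mathcal S$ may contain spurious points. Their main result on such points [9, Th. 2.22] is
$$\operatorname{cl}\mathcal S\subseteq\mathcal R\subseteq\mathcal L. \tag{1}$$
It is proved for $C^1$ constraints under [9, Ass. 2.17, 2.18]. In terms of the Mangasarian–Fromovitz constraint qualification (MFCQ), these assumptions read as follows.

**(H)** Whenever $\Omega(t)\neq\emptyset$, one of three cases occurs:

- The MFCQ holds at some point of $S(t)$.
- $\Omega(t)$ is a singleton.
- $t\in\operatorname{int}T$, $S(t)=\{\bar x\}$, the MFCQ with respect to $(x,t)$ (the *unfolded MFCQ*) holds at $(\bar x,t)$, and the MFCQ holds on $\Omega(t)\setminus\{\bar x\}$.

Conditions for the reverse inclusions in (1) are left open in [9, Sec. 4].

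Apart from [9], the closest work concerns the closure of the feasible set in generalized semi-infinite optimization [3, 4]. The symmetric MFCQ of [3] asks for one parameter direction that serves all critical lower level points at once. We use this idea, and alternative (i) in Definition 2.10 is its primal counterpart. Limits of approximate solution mappings also underlie the regularizations in [8]. Testing a constraint qualification against all objective functions follows Gould and Tolle [2], and asking what first derivatives can guarantee is in the spirit of the sufficiency of jets [7].

Our aim is to turn the inclusions in (1) into identities under conditions that cannot be weakened. In Section 2 we first characterize the continuous constraints for which $\mathcal R=\mathcal L$ holds for every $f$ (Theorem 2.8). For $C^1$ data we then give linearized conditions for $\mathcal R=\mathcal L$ and for $\mathcal R=\operatorname{cl}\mathcal S$ (Theorem 2.13). The first is strictly weaker than (H). For full-dimensional polytopes $X$ and under a finiteness assumption, both are the weakest possible first-order conditions (Theorem 2.20). Section 3 treats generalized Nash equilibrium problems, and Section 4 discusses the limits of the results.

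## 2 Tightness of the improvement function reformulation

### 2.1 Removable sets

Let $\Omega_<(t):=\{x\in X\mid\omega(x,t)<0\}$, and let $v_<(t)$ be the infimum of $f(\cdot,t)$ over this set. We call the elements of
$$Z(t):=\Omega(t)\setminus\operatorname{cl}\Omega_<(t)$$
*degenerate*. For $(s,t)\in G$ put
$$I(s,t):=\{x\in\Omega(t)\mid f(x,t)<f(s,t)\}.$$
By [9, Lem. 2.2] we have $\mathcal R=\{(s,t)\in G\mid f(s,t)\le v_<(t)\}$. Thus $(s,t)\in G$ lies in $\mathcal R$ if and only if $I(s,t)\subseteq Z(t)$. In that case
$$R(s,t)=\{x\in\Omega(t)\mid f(x,t)\le f(s,t)\}.$$

We denote the outer limit of a sequence of sets by $\limsup$. For $t^i\to\bar t$ in $T$, continuity of $\omega$ gives
$$\limsup_i\Omega(t^i)\subseteq\Omega(\bar t),\qquad \operatorname{dist}(x,\Omega(t^i))\to0\quad\text{for all }x\in\operatorname{cl}\Omega_<(\bar t). \tag{2}$$
Hence only degenerate points can disappear under small changes of the parameter.

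**Definition 2.1.** A compact set $A\subseteq X$ is *removable* at $(s,\bar t)\in G$ if some sequence $(s^i,t^i)\in G$ with limit $(s,\bar t)$ satisfies $A\cap\limsup_i\Omega(t^i)=\emptyset$.

**Lemma 2.2.** *A point $(s,\bar t)$ lies in $\mathcal L$ if and only if it lies in $\mathcal R$ and every compact subset of $I(s,\bar t)$ is removable at $(s,\bar t)$. In particular, $\operatorname{cl}\mathcal S\subseteq\mathcal L\subseteq\mathcal R$ always holds.*

*Proof.* For $(s,\bar t)\in\mathcal L$ choose $(s^i,t^i)\in\mathcal S_{1/i}$ converging to it. Then $(s,\bar t)\in G$, and every $x\in\limsup_i\Omega(t^i)$ satisfies $f(x,\bar t)\ge f(s,\bar t)$. So this outer limit misses $I(s,\bar t)$. By (2) it contains $\operatorname{cl}\Omega_<(\bar t)$, which gives $(s,\bar t)\in\mathcal R$.

Conversely, let $\varepsilon>0$ and let $(s^i,t^i)$ remove $A=\{x\in\Omega(\bar t)\mid f(x,\bar t)\le f(s,\bar t)-\varepsilon\}$. All cluster points of minimal points $x^i\in S(t^i)$ lie in $\Omega(\bar t)\setminus A$. Therefore $\liminf_i v(t^i)\ge f(s,\bar t)-\varepsilon$, and $(s^i,t^i)\in\mathcal S_{2\varepsilon}$ for large $i$. □

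The next condition does not involve $f$.

**Definition 2.3.** The *removal condition* (RC) holds at $(s,\bar t)\in G$ if every compact subset of $Z(\bar t)\setminus\{s\}$ is removable at $(s,\bar t)$.

**Proposition 2.4.** *Let the RC hold at $(s,\bar t)\in\mathcal R$, and let $f(x,\bar t)\ne f(s,\bar t)$ for all $x\in\operatorname{cl}\Omega_<(\bar t)\setminus\{s\}$. Then $(s,\bar t)\in\operatorname{cl}\mathcal S$.*

*Proof.* For $\rho>0$, the set $A=\{x\in R(s,\bar t)\mid |x-s|\ge\rho\}$ is a compact subset of $Z(\bar t)\setminus\{s\}$. Let $(s^i,t^i)$ remove it, and let $x$ be a cluster point of points $x^i\in S(t^i)$. From $f(x^i,t^i)\le f(s^i,t^i)$ we get $x\in R(s,\bar t)\setminus A$. Thus $(x,\bar t)\in\operatorname{cl}\mathcal S$ and $|x-s|<\rho$. □

### 2.2 The removal condition and arbitrary objective functions

In this section $\omega$ is fixed and $f$ varies in $C(X\times T)$, equipped with the maximum norm.

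**Lemma 2.5.** *If the RC fails at some point of $G$, then $\mathcal R\ne\mathcal L$ for all $f$ in an open set that contains a polynomial in $x$.*

*Proof.* Let the compact set $A\subseteq Z(\bar t)\setminus\{s\}$ not be removable at $(s,\bar t)$. Then $A\ne\emptyset$.

If $s\in Z(\bar t)$, consider all $f$ with $\max_A f(\cdot,\bar t)<f(s,\bar t)<v_<(\bar t)$. For these, Lemma 2.2 gives $(s,\bar t)\in\mathcal R\setminus\mathcal L$.

If $s\in\operatorname{cl}\Omega_<(\bar t)$, then $A$ is not removable at any $(s',\bar t)\in G$. Otherwise (2) would allow us to pair the parameters of a removing sequence with feasible points tending to $s$. Consider all $f$ with $\max_Af(\cdot,\bar t)<v_<(\bar t)$. Any minimal point $s'$ of $f(\cdot,\bar t)$ on $\operatorname{cl}\Omega_<(\bar t)$ then satisfies $(s',\bar t)\in\mathcal R\setminus\mathcal L$.

In both cases the inequalities define an open set. They compare values on disjoint compact sets, so by the Urysohn and Weierstrass theorems some polynomial in $x$ satisfies them. □

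Let $\mathcal Q$ be the $(n+2)$-dimensional space of functions $q(x)=\alpha|x|^2+a^\top x+c$. A subset of a finite-dimensional space is called *thin* if countably many Lipschitz hypersurfaces cover it, as for the exceptional sets in [12]. Thin sets are meager and have Lebesgue measure zero.

**Lemma 2.6.** *Let $h$ be a Lipschitz function on a finite-dimensional space. Assume that $h(q+\tau p)\ge h(q)+c\tau$ for some $p$, some $c>0$, all $q$ and all $\tau\ge0$. Then $h^{-1}(0)$ is a Lipschitz hypersurface.*

*Proof.* For each $q$ in a hyperplane complementary to $p$ there is exactly one $\tau(q)$ with $h(q+\tau(q)p)=0$, and $c|\tau(q)-\tau(q')|\le\operatorname{Lip}(h)\|q-q'\|$. □

**Lemma 2.7.** *For every continuous $f$ and all $q\in\mathcal Q$ outside a thin set, the objective function $f+q$ yields $\operatorname{cl}\mathcal S=\mathcal L$.*

*Proof.* Consider the countably many nonempty sets $W=\{(s,t)\in G\mid |(s,t)-(z,z')|<\rho\}$ with rational $z,z',\rho$, and put
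$$h_W(q):=\sup_{(s,t)\in W}\ \inf\{(f+q)(x,t)-(f+q)(s,t)\mid x\in\Omega(t),\ |x-z|\ge2\rho\}.$$
Either $h_W\equiv+\infty$, or $h_W$ is real-valued and Lipschitz. In the latter case Lemma 2.6 applies with $p(x)=|x-z|^2$ and $c=3\rho^2$. So outside a thin set no $h_W$ vanishes.

For such a $q$, let $W$ contain a point of $\mathcal L$. Then $W$ meets every $\mathcal S_\varepsilon$, which gives $h_W(q)\ge0$ and hence $h_W(q)>0$. Thus for some $(s,t)\in W$ the nonempty set $S(t)$ lies within distance $2\rho$ of $z$. As $\rho$ may be arbitrarily small, $\mathcal L\subseteq\operatorname{cl}\mathcal S$ follows. □

**Theorem 2.8.** *For continuous $\omega$ the following statements are equivalent.*

a) *The RC holds at every point of $G$.*

b) *$\mathcal R=\mathcal L$ for every continuous $f$.*

c) *$\mathcal R\subseteq\mathcal L$ for every polynomial $f$ that does not depend on $t$.*

d) *For every continuous $f$ and all $q\in\mathcal Q$ outside a thin set, $f+q$ yields $\mathcal R=\operatorname{cl}\mathcal S$.*

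e) *$\mathcal R=\operatorname{cl}\mathcal S$ for all $f$ in a dense subset of $C(X\times T)$.*

*Proof.* Each $(s,t)\in\mathcal R$ satisfies $I(s,t)\subseteq Z(t)\setminus\{s\}$, so a) implies b) by Lemma 2.2. Statement b) implies c) and, by Lemma 2.7, also d), which implies e). By Lemma 2.5 and $\operatorname{cl}\mathcal S\subseteq\mathcal L\subseteq\mathcal R$, each of c) and e) implies a). □

For smooth data, finite-dimensional perturbations give the usual constraint qualifications at a fixed parameter [11] or at almost every parameter, but not in general at all parameters [5]. The RC can be obtained at all parameters, and without smoothness.

**Proposition 2.9.** *For every continuous $\omega$ and all $q\in\mathcal Q$ outside a thin set, the constraint $\omega+q\le0$ satisfies the RC at every point of its graph. For these $q$, the identity $\mathcal R=\mathcal L$ holds for all continuous $f$ simultaneously.*

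*Proof.* Let $M\ne\emptyset$ be the intersection of $X$ with a finite union of closed balls with rational centers and radii. Let $W=\{(s,t)\in X\times T\mid|(s,t)-(z,z')|<\rho\}$ be nonempty, with rational $z,z',\rho$ and $\operatorname{dist}(z,M)\ge2\rho$. Put
$$h_{M,W}(q):=\sup_{(s,t)\in W}\min\Big\{-(\omega+q)(s,t),\ \min_{x\in M}(\omega+q)(x,t)\Big\}.$$
Lemma 2.6 applies with $p(x)=|x-z|^2-2\rho^2$ and $c=\rho^2$. So outside a thin set none of these countably many functions vanishes. Fix such a $q$, and let all sets refer to $\omega+q$.

Let $(s,\bar t)\in G$, and let $A\subseteq Z(\bar t)\setminus\{s\}$ be nonempty and compact. Choose $M$ as a neighborhood of $A$ in $X$ that misses $\{s\}\cup\operatorname{cl}\Omega_<(\bar t)$. There are admissible sets $W\ni(s,\bar t)$ with arbitrarily small $\rho$. For each of them the point $(s,\bar t)$ shows $h_{M,W}(q)\ge0$, hence $h_{M,W}(q)>0$. Thus $W\cap G$ contains a point $(s',t')$ with $\Omega(t')\cap M=\emptyset$. Letting $\rho\to0$ shows that $A$ is removable. □

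The quadratic term is needed. Take $\omega(x,t)=t_1+t_2x$ with $X=[-1,1]$ and $T=[-1,1]^2$. After any small affine perturbation the constraint vanishes identically at some $\bar t$, and $\{-1,1\}$ is not removable at $(0,\bar t)$.

### 2.3 Linear removal conditions and limits of optimal points

From now on let $\omega=\max_{j\in J}\omega_j$ and $X=\{x\mid\xi_k(x)\le0,\ k\in K\}$, with finite index sets and $C^1$ functions. The active index sets are $J_0(x,\bar t)$ and $K_0(x)$. For $x\in\Omega(\bar t)$ and $d\in\mathbb R^r$, let $U(x,d)$ be the set of solutions $u$ of
$$D_x\omega_j(x,\bar t)u+D_t\omega_j(x,\bar t)d\le0,\ \ j\in J_0(x,\bar t),\qquad D\xi_k(x)u\le0,\ \ k\in K_0(x).$$
Let $U_<(x,d)$ be the set on which all these inequalities are strict. The MFCQ at $x$ means $U_<(x,0)\ne\emptyset$, and it implies $x\notin Z(\bar t)$.

The contingent cone $C_T(\bar t)$ consists of all $d$ for which there are parameters
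$$t^i=\bar t+\delta_id^i\in T\quad\text{with}\quad\delta_i\searrow0,\ d^i\to d. \tag{3}$$

**Definition 2.10.** A direction $d$ *retains* $x\in\Omega(\bar t)$ if $U_<(x,d)\ne\emptyset$. It *removes* $x\in Z(\bar t)$ if

(i) $U_<(x,-d)\ne\emptyset$, or

(ii) $U(x,0)=\{0\}$ and $U(x,d)=\emptyset$.

The requirement $U(x,0)=\{0\}$ is the familiar linearized test for isolated calmness, cf. [1]. Part b) of the next lemma extends [9, Lem. 2.19], which treats alternative (i) at isolated points.

**Lemma 2.11.** *Let $t^i$ be as in (3).*

a) *If $d$ retains $x\in\Omega(\bar t)$, then $\operatorname{dist}(x,\Omega(t^i))\to0$.*

b) *If $d$ removes $x\in Z(\bar t)$, then $x\notin\limsup_i\Omega(t^i)$.*

*Proof.* For $u\in U_<(x,d)$, first-order expansion gives $x+\delta_iu\in\Omega(t^i)$ for large $i$. This proves a).

For b), suppose that $x^i\in\Omega(t^i)$ and $x^i\to x$ along a subsequence. In case (i) take $u\in U_<(x,-d)$. For $j\in J_0(x,\bar t)$ and large $i$, the mean value theorem gives
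$$\omega_j(x^i+\delta_iu,\bar t)=\omega_j(x^i,t^i)+\delta_i\big(D_x\omega_j(x,\bar t)u-D_t\omega_j(x,\bar t)d\big)+o(\delta_i)<0.$$
Likewise $\xi_k(x^i+\delta_iu)<0$ for $k\in K_0(x)$, and inactive constraints stay negative. Hence $x^i+\delta_iu\in\Omega_<(\bar t)$, which contradicts $x\in Z(\bar t)$.

In case (ii) let $(u,\tau)\neq0$ be a cluster point of $(x^i-x,\delta_i)/(|x^i-x|+\delta_i)$. Expanding the active constraints gives $u\in U(x,\tau d)$. For $\tau=0$ this contradicts $U(x,0)=\{0\}$, and for $\tau>0$ it contradicts $U(x,d)=\emptyset$. □

To reach $\operatorname{cl}\mathcal S$ we must also deal with points that have the same objective value as $s$. For $(s,\bar t)\in\mathcal R$ and $f\in C^1$, the *extended system* consists of the given constraints and
$$f(x,t)-f(s,\bar t)-y\le0,$$
with parameter $(t,y)\in T\times[-1,1]$. At $(\bar t,0)$ its feasible set is $R(s,\bar t)$ and its strictly feasible set is empty. All points of $R(s,\bar t)$ are therefore degenerate for this system.

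**Definition 2.12.** Let $(s,\bar t)\in\mathcal R\setminus\mathcal S$.

a) The *linear removal condition* (LRC) holds at $(s,\bar t)$ if for every compact $A\subseteq I(s,\bar t)$ some $d\in C_T(\bar t)$ removes all points of $A$ and, in case $s\in Z(\bar t)$, retains $s$.

b) For $f\in C^1$, the *extended linear removal condition* (eLRC) holds at $(s,\bar t)$ if for every compact $A\subseteq R(s,\bar t)\setminus\{s\}$ some $(d,d_0)\in C_T(\bar t)\times\mathbb R$ removes all points of $A$ and retains $s$, both in the extended system.

**Theorem 2.13.** *Let $(s,\bar t)\in\mathcal R\setminus\mathcal S$. The LRC at this point implies $(s,\bar t)\in\mathcal L$, and the eLRC implies $(s,\bar t)\in\operatorname{cl}\mathcal S$. Consequently, the LRC on $\mathcal R\setminus\mathcal S$ yields $\mathcal R=\mathcal L$, and the eLRC on $\mathcal R\setminus\mathcal S$ yields*
$$\operatorname{cl}\mathcal S=\mathcal R=\mathcal L.$$

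*Proof.* Under the LRC, let $A\subseteq I(s,\bar t)$ be compact, take the corresponding $d$, and choose $t^i$ as in (3). By Lemma 2.11a, or by (2) if $s\notin Z(\bar t)$, there are points $s^i\in\Omega(t^i)$ tending to $s$. By Lemma 2.11b the sequence $(s^i,t^i)$ removes $A$. Lemma 2.2 gives $(s,\bar t)\in\mathcal L$.

Under the eLRC, let $\rho>0$ and take $(d,d_0)$ for $A=\{x\in R(s,\bar t)\mid|x-s|\ge\rho\}$. Apply Lemma 2.11 to the extended system at the parameters $(t^i,\delta_id_0)$. For large $i$ its feasible sets are nonempty, so they contain the nonempty sets $S(t^i)$. Their outer limit lies in $R(s,\bar t)\setminus A$. Hence $\operatorname{cl}\mathcal S$ contains a point $(x,\bar t)$ with $|x-s|<\rho$. □

The following corollary recovers (1). Its last assertion confirms a suggestion from [9, Sec. 4] in the parametric case.

**Corollary 2.14.** *Hypothesis (H) implies the LRC on $\mathcal R\setminus\mathcal S$, and thus $\mathcal R=\mathcal L$. If, in addition, distinct local minimal points of each $P(t)$ have distinct values, then $\mathcal R=\operatorname{cl}\mathcal S$.*

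*Proof.* For $(s,\bar t)\in\mathcal R\setminus\mathcal S$ we have $S(\bar t)\subseteq I(s,\bar t)\subseteq Z(\bar t)\setminus\{s\}$. This leaves only the third case of (H). So $Z(\bar t)=\{\bar x\}$, $C_T(\bar t)=\mathbb R^r$, and $U_<(\bar x,d_t)\ne\emptyset$ for some $d_t$. The direction $-d_t$ removes $\bar x$. This gives the LRC and, by Lemma 2.11b and (2), the RC at $(s,\bar t)$.

Every $x\in\operatorname{cl}\Omega_<(\bar t)$ with $f(x,\bar t)=f(s,\bar t)$, including $s$, minimizes $f(\cdot,\bar t)$ on $\Omega(\bar t)\setminus\{\bar x\}$. It is therefore a local minimal point of $P(\bar t)$, and under the additional assumption Proposition 2.4 applies. □

**Example 2.15.** Let $X=[-2,4]$, $T=[-1,1]^2$, $f(x,t)=x$ and
$$\omega(x,t)=(3-x)(x^2-1)^2+t_1+t_2x.$$
Then $\Omega(0)=\{-1,1\}\cup[3,4]$, and the spurious points at $\bar t=0$ are $s=1$ and $s=3$. Hypothesis (H) fails because both $-1$ and $1$ are degenerate. The two corresponding local minimal values of $\omega(\cdot,t)$ have the independent gradients $(1,-1)$ and $(1,1)$ at $t=0$. By the implicit function theorem, (H) therefore also fails after every $C^2$-small perturbation of $\omega$.

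The LRC and the eLRC hold at $s=3$ with $d=(1,0)$, and at $s=1$ with $d=(0,-1)$, taking $d_0=1$ in both cases. So both spurious points lie in $\operatorname{cl}\mathcal S$.

If we fix $t_1=0$ and keep only the parameter $t_2$, the unfolded MFCQ still holds at $\pm1$. However, one of these two points is feasible for every $t_2$, so $(3,0)\notin\mathcal L$. The common direction in Definition 2.12 is thus essential.

**Example 2.16.** Let $X=[-1,3]$, $T=[-1,1]$, $f(x,t)=x$ and $\omega(x,t)=\max\{x(1-x),-x,t-x\}$. Then $\Omega(0)=\{0\}\cup[1,3]$, and the unfolded MFCQ fails at $(0,0)$. Still, $d=1$ removes $0$ by alternative (ii), so the LRC holds at the spurious point $(1,0)$.

### 2.4 Sharpness of the linear removal conditions

Throughout this section the functions $\xi_k$ are affine and simultaneously negative at some point. This covers all full-dimensional boxes. A tilde marks objects that belong to modified data.

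**Definition 2.17.** Fix $(s,\bar t)\in\mathcal R$.

a) $C^1$ functions $\widetilde\omega_j$ are *fiber equivalent* to the $\omega_j$ if they produce the same sets $\Omega(\bar t)$ and $\Omega_<(\bar t)$, and have the same values and first derivatives on $\Omega(\bar t)\times\{\bar t\}$.

b) $C^1$ functions $\widetilde f,\widetilde\omega_j$ are *level equivalent* to $f,\omega_j$ if they produce the same set $R(s,\bar t)$, and have the same values and first derivatives on $R(s,\bar t)\times\{\bar t\}$.

Both equivalences preserve the property $(s,\bar t)\in\mathcal R\setminus\mathcal S$. The first preserves the LRC, and the second preserves the eLRC.

When working near a point $\bar x\in\Omega(\bar t)$, we use *local coordinates* in which $(\bar x,\bar t)$ is the origin. We abbreviate $J_0=J_0(\bar x,\bar t)$ and put $\ell_j(x,t):=D_x\omega_j(0,0)x+D_t\omega_j(0,0)t$. Near the origin, $X$ coincides with the cone $C=\{u\mid D\xi_k u\le0,\ k\in K_0(\bar x)\}$, in which the strict solutions are dense. Hence
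$$d\text{ retains }\bar x\iff\text{some }u\in C\text{ satisfies }\ell_j(u,d)<0\text{ for all }j\in J_0. \tag{4}$$
If the MFCQ fails at $\bar x$, in particular if $\bar x\in Z(\bar t)$, then $J_0\ne\emptyset$ and
$$\max_{j\in J_0}\ell_j(x,0)\ge0\quad\text{for all }x\in C. \tag{5}$$

For $0<\tau<1$ let $\lambda(\tau):=1/\log(1/\tau)$ and $\varphi(\tau):=\tau\lambda(\tau)$, and put $\lambda(0)=\varphi(0)=0$. Both functions increase, and $\varphi(c\tau)=O(\varphi(\tau))$ as $\tau\to0$ for each $c>0$.

The central step is to keep a point almost feasible in all non-removing directions at once, without changing any first derivative.

**Lemma 2.18.** *Let $\bar x\in Z(\bar t)$. In local coordinates there are $C^1$ functions $e_j$, $j\in J_0$, with $e_j(0)=0$ and $De_j(0)=0$, and a constant $c$, with the following properties.*

a) *$\max_{j\in J_0}(\ell_j(x,0)+e_j(x))>0$ for all $x\in C\setminus\{0\}$.*

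b) *For all sufficiently small $d$ that do not remove $\bar x$ there are points $x(d)\in C$, with $x(d)\to0$ as $d\to0$, such that*
$$\ell_j(x(d),d)+e_j(x(d))\le c\,\varphi(|d|),\qquad j\in J_0.$$

*Proof.* If $U(\bar x,0)=\{0\}$, take $e_j=0$, so that a) holds. For non-removing $d$ we can choose $x(d)\in U(\bar x,d)$. If these points did not tend to zero with $d$, their normalizations would accumulate at a unit vector in $U(\bar x,0)$.

Otherwise fix a unit vector $w\in U(\bar x,0)$. Alternative (ii) is now impossible. By (4) the non-removing directions form the cone
$$\Lambda=\Big\{d\ \Big|\ \max_{j\in J_0}\ell_j(x,-d)\ge0\text{ for all }x\in C\Big\},$$
which contains $0$ by (5). For $m\ge1$ let $F_m$ be a maximal subset of $\{d\in\Lambda\mid|d|\le2^{-m}\}$ with mutual distances at least $2^{-m}/m$. Comparing volumes gives $|F_m|\le(2m+1)^r$.

We construct a curve $g:\mathbb R\to\Lambda$ through all these points. Divide $[1/(m+1),1/m]$ into $|F_m|$ equal intervals, one for each $d'\in F_m$. On the interval of $d'$ let $g(\sigma)=b(\sigma)d'$. Here $b$ is a rescaled copy of a fixed smooth bump function with values in $[0,1]$, support in the interior of the interval, and value $1$ at its midpoint. Outside $(0,1]$ put $g=0$. On $[1/(m+1),1/m]$ we have
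$$|g|\le2^{-m},\qquad |g'|=O(m^{r+2}2^{-m}).$$
Thus $g$ is $C^1$ with $g(0)=g'(0)=0$. Define
$$e_j(x):=-\ell_j\big(0,g(w^\top x)\big)+4^{-1/|x|},\qquad e_j(0):=0 .$$
These functions are $C^1$ with $De_j(0)=0$, and a) holds because $g$ takes its values in $\Lambda$.

For b) put $x(0)=0$. For $d\in\Lambda$ with $2^{-m-1}<|d|\le2^{-m}$, choose $d'\in F_m$ with $|d-d'|\le2^{-m}/m$. Let $\sigma\le1/m$ be the midpoint of its interval, and put $x(d)=\sigma w$. Since $\ell_j(w,0)\le0$,
$$\ell_j(\sigma w,d)+e_j(\sigma w)\le\ell_j(0,d-d')+4^{-m}=O(2^{-m}/m)=O(\varphi(|d|)).\qquad\square$$

**Lemma 2.19.** *Let $\bar x$ be an isolated point of $\Omega(\bar t)$. Let $\widehat\omega_j$, $j\in J_0$, be $C^1$ near $(\bar x,\bar t)$, with the same value and derivative as $\omega_j$ at this point. Assume $\max_{j\in J_0}\widehat\omega_j(x,\bar t)>0$ for all $x\in X\setminus\{\bar x\}$ near $\bar x$. Then an arbitrarily $C^1$-small change of the $\omega_j$, $j\in J_0$, supported arbitrarily close to $(\bar x,\bar t)$, makes them equal to the $\widehat\omega_j$ near this point and preserves $\Omega(\bar t)$ and $\Omega_<(\bar t)$.*

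*Proof.* Write $z=(x,t)$ in local coordinates. Choose smooth functions $\chi_1,\chi_2$ with values in $[0,1]$ as follows. Let $\chi_1=1$ for $|z|\le2$ and $\chi_1=0$ for $|z|\ge3$. Let $\chi_2=1$ for $2\le|z|\le3$, and $\chi_2=0$ for $|z|\le1$ and for $|z|\ge4$. With $c_\beta:=\max_{j\in J_0}\max_{|z|\le4\beta}|\widehat\omega_j(z)-\omega_j(z)|=o(\beta)$ put
$$\widetilde\omega_j(z):=\omega_j(z)+\chi_1(z/\beta)\big(\widehat\omega_j(z)-\omega_j(z)\big)+c_\beta\,\chi_2(z/\beta).$$
The change is supported in $\{|z|\le4\beta\}$ and tends to zero in the $C^1$ norm as $\beta\to0$. We have $\widetilde\omega_j=\widehat\omega_j$ for $|z|\le\beta$, $\widetilde\omega_j\ge\widehat\omega_j$ for $|z|\le2\beta$, and $\widetilde\omega_j\ge\omega_j$ for $|z|\ge2\beta$. For small $\beta$, all $x\in X$ with $0<|x|\le4\beta$ are therefore infeasible at $\bar t$ both before and after the change. □

**Theorem 2.20.** *Let the $\xi_k$ be affine and simultaneously negative at some point, and let $(s,\bar t)\in\mathcal R\setminus\mathcal S$.*

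a) *Let $Z(\bar t)$ be finite. Then the LRC holds at $(s,\bar t)$ if and only if $(s,\bar t)\in\widetilde{\mathcal L}$ for all fiber equivalent data.*

b) *Let $f$ be $C^1$ and let $R(s,\bar t)$ be finite. Then the eLRC holds at $(s,\bar t)$ if and only if $(s,\bar t)\in\operatorname{cl}\widetilde{\mathcal S}$ for all level equivalent data.*

*In both parts it suffices to consider data in an arbitrarily small $C^1$ neighborhood of the given data.*

*Proof.* Sufficiency of the two conditions follows from Theorem 2.13. We prove necessity in four parts and assume $\bar t=0$.

*Part 1.* We first set up local models. Let $\pi(t)$ be a point of the closed cone $C_T(0)$ nearest to $t$. Then $|\pi(t)|\le2|t|$, and $|t-\pi(t)|=o(|t|)$ as $t\to0$ in $T$. Let $\kappa>0$ bound all $|D_t\omega_j(\cdot,0)|$ on $X$, and in case b) also $|D_tf(\cdot,0)|$. There is a $C^1$ function $\gamma$ near the origin with $\gamma(0)=0$, $D\gamma(0)=0$ and
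$$\gamma(t)\ge\kappa|t-\pi(t)|+|t|\lambda(|t|)^{1/4}\quad\text{for small }t\in T. \tag{6}$$
Indeed, the right-hand side is $o(|t|)$ on $T$, so it is bounded by $|t|\eta(|t|)$ for some continuous nondecreasing $\eta$ with $\eta(0)=0$. We may take $\gamma(t)=\int_0^{2|t|}\eta(\tau)\,d\tau$.

The function $\mu(x):=|x|\lambda(|x|)^{1/2}$ is also $C^1$ near the origin, with $D\mu(0)=0$. In the respective local coordinates we use the models
$$\widehat\omega_j(x,t)=\ell_j(x,t)+e_j(x)-\gamma(t)\quad\text{at points }\bar x\ne s, \tag{7}$$
$$\widehat\omega_j(x,t)=\ell_j(x,t)+\mu(x)+\gamma(t)\quad\text{at }s. \tag{8}$$
At isolated degenerate points they satisfy the assumptions of Lemma 2.19, by Lemma 2.18a and by (5), respectively.

*Part 2.* Let the LRC fail in case a). Then it fails for the finite nonempty set $A=I(s,0)$. The set $Z(0)$ is finite and relatively open in $\Omega(0)$, so its points are isolated in $\Omega(0)$. Using Lemma 2.19 with small disjoint supports, insert (7) at each $\bar x\in A$, and insert (8) at $s$ if $s\in Z(0)$. The new data are fiber equivalent to the given data.

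Suppose that a sequence $(s^i,t^i)\in\widetilde G$ removes $A$ at $(s,0)$. Then $t^i\ne0$ for large $i$. Put $d^i=\pi(t^i)$. If $s\in Z(0)$, then (6) and (8) give
$$\ell_j(s^i,d^i)<\widehat\omega_j(s^i,t^i)\le0,\qquad j\in J_0(s,0),$$
so $d^i$ retains $s$ by (4). Since the LRC fails for $A$, the direction $d^i$ does not remove some $\bar x\in A$. Along a subsequence this point is fixed. Lemma 2.18b, (6) and (7) yield
$$\widehat\omega_j(x(d^i),t^i)\le c\,\varphi(|d^i|)-|t^i|\lambda(|t^i|)^{1/4}<0,\qquad j\in J_0(\bar x,0), \tag{9}$$
for large $i$. Inactive constraints stay negative, so $\bar x\in\limsup_i\widetilde\Omega(t^i)$, a contradiction. Thus $A$ is not removable, and Lemma 2.2 gives $(s,0)\notin\widetilde{\mathcal L}$.

*Part 3.* Let the eLRC fail in case b). Then it fails for $A=R(s,0)\setminus\{s\}$. Normalize $f(s,0)=0$ and write $\omega_0:=f$, where $0\notin J$. At each $\bar x\in A$ take the functions $e_j$ from Lemma 2.18 for the extended system, whose parameter is $(t,y)$. Define models by (7) and (8), now including $j=0$ wherever this index is active.

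Insert these models by applying Lemma 2.19 to the system $\omega_j\le0$, $j\in J\cup\{0\}$. At $t=0$ this system has the finite feasible set $R(s,0)$ and no strictly feasible point. Both properties are preserved, so the new data are level equivalent to the given data.

Suppose that $(s^i,t^i)\in\widetilde{\mathcal S}$ tends to $(s,0)$. As $\widetilde S(0)$ is closed and does not contain $s$, we have $t^i\ne0$ for large $i$. Put $d^i=\pi(t^i)$ and $y^i=\widetilde f(s^i,t^i)$. As in Part 2, the direction $(d^i,y^i)$ retains $s$ in the extended system. Along a subsequence it therefore fails to remove a fixed $\bar x\in A$. Part 4 will show
$$\varphi\big(|(d^i,y^i)|\big)=O\big(|t^i|\lambda(|t^i|)^{1/2}\big). \tag{10}$$
Given (10), the estimate (9) for the extended system shows that $x^i:=x(d^i,y^i)$ satisfies $\widetilde\omega(x^i,t^i)<0$ and $\widetilde f(x^i,t^i)<y^i$ for large $i$. For inactive indices, including $j=0$ if $f(\bar x,0)<0$, this follows by continuity. The minimality of $s^i$ is contradicted, so $(s,0)\notin\operatorname{cl}\widetilde{\mathcal S}$.

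*Part 4.* It remains to prove (10). We use local coordinates at $s$.

First let the MFCQ for the original constraints hold at $s$, with vector $u$. For a sufficiently large constant $c'$ and large $i$, the expansions from Lemma 2.11 give
$$c'|t^i|u\in\widetilde\Omega(t^i),\qquad s^i+c'|t^i|u\in\widetilde\Omega_<(0).$$
The first relation and the minimality of $s^i$ imply $y^i\le O(|t^i|)$. The second relation and $(s,0)\in\widetilde{\mathcal R}$ imply $0\le y^i+O(|t^i|)$. Hence $|(d^i,y^i)|=O(|t^i|)$, and (10) follows.

If the MFCQ fails at $s$, then (5), (8) and the feasibility of $s^i$ give $\mu(s^i)\le\kappa|t^i|$. Since $\mu(x)\ge\kappa|x|^2$ near the origin, we obtain $|s^i|\le|t^i|^{1/2}$ and $\lambda(|s^i|)\le2\lambda(|t^i|)$. Therefore
$$\varphi(|s^i|)=\mu(s^i)\lambda(|s^i|)^{1/2}\le\kappa|t^i|\big(2\lambda(|t^i|)\big)^{1/2}.$$
Together with $|(d^i,y^i)|=O(\max\{|s^i|,|t^i|\})$, this proves (10). □

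In the setting of Theorem 2.20, every sufficient condition for $(s,\bar t)\in\mathcal L$ that uses only the information preserved by fiber equivalence thus implies the LRC. The same relation holds between $\operatorname{cl}\mathcal S$, level equivalence and the eLRC.

## 3 Application to generalized Nash equilibrium problems

### 3.1 The problem class

Player $\nu\in\{1,\dots,N\}$ chooses $x^\nu$ from a box $B^\nu$ and minimizes $\theta^\nu(x^\nu,x^{-\nu})$ subject to $\omega^\nu(x^\nu,x^{-\nu})\le0$. The vector $x^{-\nu}$ of the other decisions acts as the parameter, and all functions are continuous on $B=B^1\times\dots\times B^N$. A superscript $\nu$ marks the objects of Section 2 for player $\nu$. We put
$$G:=\bigcap_\nu G^\nu,\qquad E:=\bigcap_\nu\mathcal S^\nu,\qquad E_\varepsilon:=\bigcap_\nu\mathcal S^\nu_\varepsilon,\qquad\mathcal R:=\bigcap_\nu\mathcal R^\nu .$$
Here $E$ and $E_\varepsilon$ are the sets of equilibria and ε-equilibria. By Lemma 2.2,
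$$\operatorname{cl}E\subseteq\liminf_{\varepsilon\searrow0}E_\varepsilon\subseteq\bigcap_\nu\mathcal L^\nu\subseteq\mathcal R \tag{11}$$
holds without further assumptions.

In [9, Th. 3.14] the inclusion $\mathcal R\subseteq\bigcap_\nu\mathcal L^\nu$ is derived from a playerwise version of (H). By Theorem 2.13 it suffices that the LRC for each player $\nu$ holds on $\mathcal R\setminus\mathcal S^\nu$. This inclusion allows a different approximating sequence for each player. We now characterize when a single sequence of ε-equilibria always exists.

### 3.2 The joint removal condition and generalized ε-Nash equilibria

**Assumption 3.1.** For each $x\in G$ and all compact sets $A^\nu\subseteq Z^\nu(x^{-\nu})\setminus\{x^\nu\}$ there is a sequence $x_i\in G$ with limit $x$ such that
$$A^\nu\cap\limsup_i\Omega^\nu(x_i^{-\nu})=\emptyset,\qquad\nu=1,\dots,N.$$

For $C^1$ constraints, Lemma 2.11b provides such a sequence whenever some $d$ in the contingent cone of $G$ at $x$ has the property that $d^{-\nu}$ removes all points of $A^\nu$ for each $\nu$.

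**Theorem 3.2.** *The identity $\mathcal R=\liminf_{\varepsilon\searrow0}E_\varepsilon$ holds for all continuous $\theta^1,\dots,\theta^N$ if and only if Assumption 3.1 is satisfied.*

*Proof.* Let Assumption 3.1 hold, and let $x\in\mathcal R$ and $\varepsilon>0$. Apply the assumption to
$$A^\nu=\{y^\nu\in\Omega^\nu(x^{-\nu})\mid\theta^\nu(y^\nu,x^{-\nu})\le\theta^\nu(x)-\varepsilon\}.$$
The second half of the proof of Lemma 2.2 gives $x_i\in E_{2\varepsilon}$ for large $i$. With (11), the identity follows.

Conversely, fix $x\in G$, put $F^\nu=\operatorname{cl}\Omega^\nu_<(x^{-\nu})\cup\{x^\nu\}$, and choose $\theta^\nu(y)=-\operatorname{dist}(y^\nu,F^\nu)$. Then $x\in\mathcal R$, so there are points $x_i\in E_{1/i}\subseteq G$ tending to $x$. The first half of the proof of Lemma 2.2 gives $\limsup_i\Omega^\nu(x_i^{-\nu})\subseteq F^\nu$. This set misses every admissible $A^\nu$. □

Assumption 3.1 couples the players, but it can be achieved by perturbing each constraint in the player's own variables only. Let $\mathcal Q^\nu$ and $\mathcal Q$ denote the spaces from Section 2.2 in the variables $x^\nu$ and $x$, respectively.

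**Proposition 3.3.** *For arbitrary continuous $\omega^\nu$, the constraints $\omega^\nu+q^\nu\le0$ satisfy Assumption 3.1*

a) *for all $(q^1,\dots,q^N)\in\mathcal Q^1\times\dots\times\mathcal Q^N$ outside a thin set,*

b) *for $q^1=\dots=q^N=q$ and all $q\in\mathcal Q$ outside a thin set.*

*Proof.* Take nonempty sets $W=\{x\in B\mid|x-z|<\rho\}$ with rational $z,\rho$. Take sets $M^\nu\subseteq B^\nu$ as in Proposition 2.9, now possibly empty, with $\operatorname{dist}(z^\nu,M^\nu)\ge2\rho$. The function
$$h:=\sup_{x\in W}\ \min_\nu\ \min\Big\{-(\omega^\nu+q^\nu)(x),\ \inf_{y^\nu\in M^\nu}(\omega^\nu+q^\nu)(y^\nu,x^{-\nu})\Big\}$$
of the perturbation satisfies the assumptions of Lemma 2.6 with $c=\rho^2$. The direction is $p^\nu=|x^\nu-z^\nu|^2-2\rho^2$ in a), and $p=|x-z|^2-2\rho^2$ in b). Fix a perturbation outside the zero sets of these countably many functions.

Given $x\in G$ and sets $A^\nu$, choose neighborhoods $M^\nu$ of $A^\nu$ in $B^\nu$ that miss $\operatorname{cl}\Omega_<^\nu(x^{-\nu})\cup\{x^\nu\}$. For every sufficiently small $W\ni x$ we have $h\ge0$, hence $h>0$. This gives some $x'\in W\cap G$ with $\Omega^\nu((x')^{-\nu})\cap M^\nu=\emptyset$ for all $\nu$. Shrinking $W$ produces the required sequence. □

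The perturbation in part b) preserves a constraint shared by all players.

## 4 Final remarks

Theorem 2.20 assumes a polyhedral host set and finitely many relevant degenerate points, and the functions constructed in its proof are only $C^1$. We do not claim that the LRC and the eLRC remain the weakest first-order conditions for infinite degenerate sets or within smoother classes of data. Theorems 2.8, 2.13 and 3.2 need no finiteness assumption.

For games we have characterized approximation by ε-equilibria, but not the identity $\mathcal R=\operatorname{cl}E$. Distinct local minimal values do not suffice for it. Let one player minimize $x$ over $\{x\in[-1,3]\mid(1-x)x^2+t\le0\}$, and let the other minimize $t^2$ over $[-1,1]$, with $\omega^2\equiv-1$. Assumption 3.1 holds, since the only degenerate point is $x=0$ at $t=0$, and it disappears for $t>0$. Nevertheless $E=\{(0,0)\}$ and $\mathcal R=\{(0,0),(1,0)\}$.

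## References

[1] A. L. Dontchev and R. T. Rockafellar. *Implicit Functions and Solution Mappings*. Springer, 2nd edition, 2014.

[2] F. J. Gould and J. W. Tolle. A necessary and sufficient qualification for constrained optimization. *SIAM Journal on Applied Mathematics*, 20:164–172, 1971.

[3] F. Guerra-Vázquez, H. Th. Jongen, and V. Shikhman. General semi-infinite programming: symmetric Mangasarian–Fromovitz constraint qualification and the closure of the feasible set. *SIAM Journal on Optimization*, 20:2487–2503, 2010.

[4] H. Günzel, H. Th. Jongen, and O. Stein. On the closure of the feasible set in generalized semi-infinite programming. *Central European Journal of Operations Research*, 15:271–280, 2007.

[5] X. Jiang, C. He, M. Hong, and S. Zhang. On the nature of regularity assumptions in bilevel optimization with constrained lower-level problem. arXiv:2605.14409, 2026.

[6] P. Kirst, S. Schwarze, and O. Stein. A branch-and-bound algorithm for the computation of optimal point mappings of parametric optimization problems. Preprint, *Optimization Online*.

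[7] T.-C. Kuo. Characterizations of v-sufficiency of jets. *Topology*, 11:115–131, 1972.

[8] M. B. Lignola and J. Morgan. Inner regularizations and viscosity solutions for pessimistic bilevel optimization problems. CSEF Working Paper 435, 2016.

[9] S. Schwarze and O. Stein. The improvement function reformulation for graphs of minimal point mappings. *Journal of Optimization Theory and Applications*, 208:99, 2026. Statements and numbering are cited from the preprint of April 24, 2025.

[10] S. Schwarze, O. Stein, P. Kirst, and M. Rodestock. The improvement function in branch-and-bound methods for complete global optimization. *Optimization Online*, 2025.

[11] J. E. Spingarn and R. T. Rockafellar. The generic nature of optimality conditions in nonlinear programming. *Mathematics of Operations Research*, 4:425–430, 1979.

[12] L. Zajíček. On the points of multiplicity of monotone operators. *Commentationes Mathematicae Universitatis Carolinae*, 19:179–189, 1978.
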